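# A Common-Zero Approach to Nonparametric Causal Identification from One Complete Proxy and Light-Tailed Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a causal effect from a single proxy when the confounder has unknown dimension, acts nonlinearly, and generates the proxy through an unknown mechanism. We assume that the treatment is the sum of a confounded part and an independent noise, both light-tailed, and that the proxy is complete for the confounded part. The proxy then reveals the complex zeros of the moment generating function of the noise, and each zero turns a function of the treatment into an instrument. Suppose that the confounded part has full support and that the dose-response curve is additive, continuous and of polynomial growth. We prove that the curve is identified if and only if the noise is not the sum of a lattice variable and an independent, possibly degenerate, Gaussian. If the noise has tails lighter than Gaussian and satisfies Szegő's condition, the support condition can be dropped, and bounded effects may vary arbitrarily with the confounded part. In either regime, the proxy also identifies the graph and all mechanisms of a confounded additive noise model. This last result needs noises with full support, completeness for the vector of confounding terms, and continuous mechanisms that do not oscillate at infinity.

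## 1 Introduction

Observational studies rarely record every common cause of a treatment $D$ and an outcome $Y$. They often do record a proxy $Z$ of the missing confounder $U$, such as an earlier value of the outcome. Two suitable proxies identify the causal effect nonparametrically [Miao et al., 2018]. A single proxy does not, unless more is assumed. Known sufficient assumptions include knowledge of the law of $Z$ given $U$ [Kuroki and Pearl, 2014; Vollmer et al., 2026] and a noiseless outcome [Xu and Gretton, 2023].

Kivva et al. [2023] showed that non-Gaussianity can replace the second proxy. In a linear structural causal model (SCM) with one non-Gaussian confounder, they recover the effect from cross moments of $(Z,D,Y)$. They also prove that this is impossible when the model is jointly Gaussian. Tramontano et al. [2025] extended the approach to finitely many independent confounders. Both works need every equation to be linear, including those that describe how the unobserved variables act.

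This paper shows that the phenomenon does not depend on linearity. We use the non-Gaussianity of the noise in the treatment. Write $D=A+\epsilon$, where $A$ collects the influence of the confounders and $\epsilon$ is independent noise. If $\mathbb E[e^{s\epsilon}]=0$ for a complex number $s$, then

$$\mathbb E[e^{sD}\mid U,Z]=e^{sA}\,\mathbb E[e^{s\epsilon}]=0 .$$

Thus $e^{sD}$ is uncorrelated with every function of the confounders and can serve as an instrument. The law of $\epsilon$ is unknown, but the proxy tells us which $s$ to use: they are the zeros that $\mathbb E[e^{sD}\mid Z=z]$ has in common for all $z$.

Our results assume light tails and a complete proxy, as defined in Section 2. They are the following.

- **An exact criterion.** Let $Y=f(D)+V$, where $f$ is continuous with polynomial growth, $A$ has full support, and the square-integrable term $V$ depends on $(A,Z)$ in any way. Then $f$ is identified up to a constant unless $\epsilon$ is a lattice variable plus a Gaussian (Theorem 1). In that case it is never identified (Theorem 2). The proxy has to be complete only for the scalar $A$, whatever the dimension of $U$.
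- **Heterogeneous effects.** For a smaller class of noises, which contains all bounded ones, $A$ may have any support. Bounded effects that vary arbitrarily with $A$ are then identified between the doses that a unit can receive (Theorem 3).
- **The whole causal model.** Consider an additive noise model with full-support noises and continuous, non-oscillating mechanisms, in which every pair of variables may be confounded. In each of the two regimes above, a proxy that is complete for the confounding terms identifies the graph and all interventional distributions (Theorem 4).

Section 2 fixes the notation. Section 3 presents the method and the results. Section 4 discusses related work, Section 5 gives examples, and Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2 Preliminaries and Notations

For a noise variable $\epsilon$ we write $M(s)=\mathbb E[e^{s\epsilon}]$ for $s\in\mathbb C$, and $\varphi(t)=M(it)$. Objects of a second, competing model carry a tilde. A quantity is *identified* if it is the same in all models that satisfy the stated assumptions and have the given observational distribution. The proxy takes values in a standard Borel space.

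A real random variable $W$ is **light-tailed** if $\mathbb E\exp(|W|^{1+\delta})<\infty$ for some $\delta>0$. All sub-Gaussian variables qualify. If $\epsilon$ is light-tailed, Young's inequality shows that $M$ is entire of order at most $(1+\delta)/\delta$. Let $\nu(s)\in\{0,1,2,\dots\}$ be the order of vanishing of $M$ at $s$, and note that $\nu(\bar s)=\nu(s)$. We call $\nu$ **periodic** if there is $\lambda>0$ with $\nu(s+i\lambda)=\nu(s)$ for all $s$.

The proxy $Z$ is **complete** for $A$ if $\mathbb E|\psi(A)|^2<\infty$ and $\mathbb E[\psi(A)\mid Z]=0$ imply $\psi(A)=0$ almost surely. This is the usual relevance condition for nonparametric instruments and proxies [Newey and Powell, 2003; Miao et al., 2018].

A noise is **lattice-Gaussian** if it has the law of $L+\sigma G$, where $L$ takes values in a set $c+h\mathbb Z$, $G$ is an independent standard Gaussian, and $\sigma\ge0$. Constants and Gaussians are included.

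### 2.1 Facts about entire functions

We use the following classical results [Levin, 1996].

- **(F1)** If a quotient of entire functions of order at most $\rho$ is entire, its order is at most $\rho$. A zero-free entire function of finite order is the exponential of a polynomial. If $F$ has order less than 2, $F(0)=1$, and zeros $s_j$, then $F(s)=e^{bs}\prod_j(1-s/s_j)e^{s/s_j}$.
- **(F2)** Let a function be subharmonic in a quadrant and at most $C(1+|s|^\rho)$ with $\rho<2$. If its upper limit is at most 0 at every finite boundary point, then it is at most 0. An entire function $F$ that is bounded on $\mathbb R$ and satisfies $\log^+|F(s)|=o(|s|)$ is constant.
- **(F3)** Let $F$ be the Laplace transform of a nonzero finite positive measure with compact support. Then $F$ has $O(r)$ zeros $s_j$ in $|s|\le r$, and $\sum_j|\mathrm{Re}(1/s_j)|<\infty$. Moreover, $\int\log|F(it)|\,(1+t^2)^{-1}dt>-\infty$.

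## 3 Methodology: Common-Zero Algorithm

We consider the SCM

$$D:=A+\epsilon,\qquad Y:=f(D)+V,\qquad \epsilon\perp\!\!\!\perp(A,V,Z),\tag{1}$$

in which only $(Z,D,Y)$ is observed. One may think of $Z=g_z(U,\epsilon_z)$, $A=g_d(U,Z)$ and $V=g_y(U,Z,\epsilon_y)$, with unknown functions and with $U$ in any measurable space. In particular, the proxy may be a direct cause of both $D$ and $Y$.

The outcome under $\mathrm{do}(D=d)$ is $Y+f(d)-f(D)$. Hence knowing $f$ up to an additive constant determines every interventional distribution.

**Assumption 1.** $A$ and $\epsilon$ are light-tailed.

**Assumption 2.** $Z$ is complete for $A$.

Some condition of the second kind is unavoidable. Without it we could take $A=D$ and $\epsilon=0$, and any $f$ would fit the data.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$\nu(s)=\min\{n\ge0:\ \mathbb E[D^ne^{sD}\mid Z]\text{ is not almost surely }0\}.$$

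*In particular, $\nu$ is identified. Moreover, if $n<\nu(s)$ and $\epsilon\perp\!\!\!\perp(A,W)$, then $\mathbb E[D^ne^{sD}\mid A,W]=0$.*

*Proof.* By independence,

$$\mathbb E[D^ne^{sD}\mid A,W]=e^{sA}\sum_{k=0}^n\binom nkA^{n-k}M^{(k)}(s).$$

This vanishes for $n<\nu(s)$. For $n=\nu(s)$ it equals $M^{(n)}(s)e^{sA}$, a nonzero square-integrable function of $A$. Take $W=Z$ and use completeness. ∎

Lemma 1 suggests the following procedure, stated at the population level.

> **Algorithm 1: Common-Zero algorithm**
>
> **GetInstruments**$(D,Z)$
> 1. Compute $\nu$ by the formula in Lemma 1.
> 2. Return $\mathcal W:=\{d\mapsto d^ne^{sd}:\ s\in\mathbb C,\ 0\le n<\nu(s)\}$.
>
> **GetCurve**$(D,Z,Y)$
> 1. Set $\mathcal W:=$ GetInstruments$(D,Z)$.
> 2. Return a continuous $g$ of polynomial growth such that $\mathbb E[(Y-g(D))\,w(D)\mid Z]=0$ for all $w\in\mathcal W$.

If $f(d)=\beta d$ and $\mathbb E[V^2]<\infty$, one instrument is enough. For a simple zero $s$ we obtain a ratio of cross moments,

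$$\beta=\frac{\mathbb E[Y e^{sD}h(Z)]}{\mathbb E[D e^{sD}h(Z)]},$$

where $h$ is any bounded function that makes the denominator nonzero. Such an $h$ exists by Lemma 1. The main question is when an arbitrary curve can be recovered.

**Assumption 3.** The support of $A$ is $\mathbb R$, the function $f$ is continuous with at most polynomial growth, and $\mathbb E[V^2]<\infty$.

**Theorem 1.** *Let two models of the form (1) satisfy Assumptions 1–3 and have the same distribution of $(Z,D,Y)$. If $\epsilon$ is not lattice-Gaussian, then $f-\tilde f$ is constant. If, in addition, $\nu$ is not periodic, the possible outputs of Algorithm 1 are exactly the functions $f+\mathrm{const}$.*

The proof turns the equations of Algorithm 1 into convolution equations for $f-\tilde f$. Every nonzero frequency of a solution must be a period of $\nu$. Periodic zeros do not by themselves make the noise lattice-Gaussian, so that case needs a second argument, which uses the full distribution of $Y$.

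### 3.1 Impossibility Result

The exception in Theorem 1 is exact, and it applies to every model with such a noise.

**Theorem 2.** *Let a model (1) satisfy Assumptions 1–3, and let $\epsilon$ be lattice-Gaussian with lattice $c+h\mathbb Z$. For every continuous $h$-periodic function $k$, there is a model satisfying Assumptions 1–3 with the same observational distribution and with $\tilde f=f+k$.*

For Gaussian $\epsilon$, the competing model in this theorem has constant noise. Theorem 2 of Kivva et al. [2023] shows that identification can also fail when both noises are required to have positive variance.

Assumption 1 cannot be relaxed to exponential tails. Let $\epsilon$ have density $e^{-|x|}/2$ and keep the other assumptions. Suppose that $\psi(D)$ is square integrable and $\mathbb E[\psi(D)\mid Z]=0$. Then the continuous function $a\mapsto\mathbb E\psi(a+\epsilon)$ vanishes on $\mathbb R$, and applying $1-\partial_a^2$ gives $\psi=0$ almost everywhere. So $Z$ is complete for $D$ itself, and the choice $(\tilde A,\tilde\epsilon)=(D,0)$ fits any curve.

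### 3.2 Heterogeneous Effects

In (1), all units share the same curve. We now let the effect depend on $A$, as it does when units choose their dose according to their expected gain. We also remove the support condition.

We call a noise **rough** if, for some $\delta>0$,

$$\mathbb E\exp(|\epsilon|^{2+\delta})<\infty\qquad\text{and}\qquad\int_{\mathbb R}\frac{\log|\varphi(t)|}{1+t^2}\,dt>-\infty .$$

The second requirement is Szegő's condition. Every bounded noise is rough by (F3). So is the noise with density proportional to $e^{-|x|^3}$, because the jump in its third derivative makes $|\varphi(t)|$ of exact order $t^{-4}$ at infinity.

Let $Y(d)$ be jointly measurable potential outcomes, and let $Y=Y(D)$ be square integrable. Suppose that

$$D=A+\epsilon,\qquad \epsilon\perp\!\!\!\perp(A,Z,Y(\cdot)),\qquad \mathbb E[Y(d)\mid A=a,Z=z]=\tau(d,a)+v(a,z).\tag{2}$$

The last identity is assumed for almost every $(a,z)$ and all $d$, with $\tau$ bounded and measurable. It says that, given $A$, the proxy does not modify the average effect. The level of the outcome may still be confounded in any way.

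**Theorem 3.** *Consider the models (2) that satisfy Assumptions 1 and 2 and have rough noise of mean zero. The law of $(A,\epsilon,Z)$ is identified, and so is*

$$\tau(a+e,a)-\tau(a+e',a)\qquad\text{for }P_A\otimes P_\epsilon\otimes P_\epsilon\text{-almost every }(a,e,e').$$

*If $\epsilon$ has an everywhere positive density, then $\mathbb E[Y(d)]$ is identified for almost every $d$.*

For instance, let $A$ be an injective function of a scalar confounder $U$, and let $Z\perp\!\!\!\perp Y(\cdot)\mid U$, as in the graph of Kivva et al. [2023]. Then the last identity in (2) holds with $v=0$ for every bounded function of the outcome. The outcome equation is then unrestricted, and binary outcomes are covered.

### 3.3 Recovering the Causal Graph

So far we knew which variable is the cause. Now let $X_1,\dots,X_p$ follow an unknown directed acyclic graph $\mathcal G$:

$$X_j:=f_j(X_{\mathit{Pa}(j)})+A_j+\epsilon_j,\qquad j=1,\dots,p.\tag{3}$$

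Here $\epsilon_1,\dots,\epsilon_p$ and $(\mathbf A,Z)$ are mutually independent. The confounding terms $\mathbf A=(A_1,\dots,A_p)$ may depend on each other in any way. We normalize $f_j(0)=0$.

**Assumption 4.** All $A_j$ and $\epsilon_j$ are light-tailed, each $\epsilon_j$ has support $\mathbb R$, and $Z$ is complete for $\mathbf A$. Each $f_k$ is continuous. For every edge $j\to k$, the other parents of $k$ can be fixed so that $x_j\mapsto f_k$ is nonconstant and has limits in $[-\infty,\infty]$ as $x_j\to\pm\infty$.

The edge condition holds for polynomials, coordinatewise monotone functions and ReLU networks that depend on all of their arguments.

**Theorem 4.** *Let two models of the form (3) satisfy Assumption 4 and have the same distribution of $(X_1,\dots,X_p,Z)$. Suppose that both satisfy (a), or that both satisfy (b):*

*(a) every $A_j$ has support $\mathbb R$ and no $\epsilon_j$ is lattice-Gaussian;*

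*(b) every $\epsilon_j$ is rough.*

*Then the two models have the same graph, the same functions $f_j$, and the same distribution of $X$ under every intervention $\mathrm{do}(X_S=x_S)$.*

There is no restriction on the graph, and a parent and its child may share a confounder. In case (b), the confounding terms may also be discrete, bounded or absent.

## 4 Related Work

**Linear models.** Salehkaleybar et al. [2020] identify effects in linear non-Gaussian SCMs through overcomplete independent component analysis. Kivva et al. [2023] and Tramontano et al. [2025] obtain moment-based methods for a single proxy. Lewbel et al. [2020] treat a linear triangular system without side information. In all of these, the confounding is a finite linear combination of independent sources, whereas (1) imposes no such structure. Our results do not contain those of Kivva et al. [2023]: linearity lets them allow Gaussian or heavier-tailed treatment noise.

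**Nonparametric proxy methods.** Miao et al. [2018] use two proxies and completeness for the whole confounder. Kuroki and Pearl [2014] and Vollmer et al. [2026] use one proxy with a known mechanism. Park et al. [2024] assume that the proxy is independent of a binary treatment given the untreated outcome. Xu and Gretton [2023] assume a deterministic outcome. Schennach and Hu [2013] identify a nonlinear regression on a scalar latent variable from one measurement with independent additive error. We allow an unknown proxy mechanism, a noisy outcome and a confounder of any dimension, and in exchange we need additive independent noise in the treatment.

**Additive noise models.** Peters et al. [2014] identify the graph when there is no hidden confounding. Maeda and Shimizu [2021] allow hidden variables but leave pairs joined by an unobserved backdoor path unresolved. Agrawal et al. [2023] remove pervasive confounding by using a large number of observed variables. Theorem 4 holds for every $p\ge2$ and resolves confounded pairs.

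**Ideas that we borrow.** Treating an unobserved component of the treatment as an instrument goes back at least to Ebbes et al. [2005]. Separating a convolution factor through common zeros is standard in blind channel identification [Tong et al., 1994]. Gassiat et al. [2022] use zeros and Hadamard factorization for deconvolution with unknown noise, and Lemma 1 is an argument of that kind. The role of zeros of transforms in completeness is discussed by D'Haultfœuille [2011]. Lemma 2 below adapts the argument of Marcinkiewicz [1939]. Our contribution is the passage from these zeros to nonparametric effects and graphs, together with the exact exceptional class.

## 5 Examples

Our results concern identification, so we illustrate them with examples and report no simulations.

**Additive proxies.** Let $U$ be light-tailed and $Z=\alpha_zU+\epsilon_z$, with $\alpha_z\ne0$ and any independent $\epsilon_z$. Suppose that $\psi(U)$ is square integrable and $\mathbb E[\psi(U)\mid Z]=0$. Then

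$$\mathbb E[e^{it\epsilon_z}]\;\mathbb E[\psi(U)e^{it\alpha_zU}]=0\qquad\text{for all real }t.$$

The second factor is entire and vanishes near $t=0$, so $\psi(U)=0$. Hence the proxy of Kivva et al. [2023] is complete for every function of $U$.

**Many Gaussian confounders and one scalar proxy.** Let $U$ be a Gaussian vector of any dimension. Let $A$ be linear in $U$, and let $Z$ be linear in $U$ plus independent Gaussian noise, with $\mathrm{Cov}(A,Z)\neq0$. Then $Z$ is a nonzero multiple of $A$ plus a term independent of $A$, so it is complete for $A$.

Take $\epsilon$ uniform on $[-\frac12,\frac12]$. The zeros of $M$ are $2\pi ik$ for integers $k\ne0$, so $\nu$ is not periodic. The instruments are $e^{2\pi ikD}$, which reflects the fact that the fractional part of $D$ is randomized. Algorithm 1 recovers $f$ for every square-integrable $V=g_y(U,Z,\epsilon_y)$.

**One proxy for a whole graph.** Let $U$ be a standard Gaussian and $Z=U+\epsilon_z$. Let $A_j=g_j(U)$, where each $g_j$ is continuous, maps onto $\mathbb R$, and grows at most linearly. Then the conditions on $(\mathbf A,Z)$ in Theorem 4(a) hold for every $p$. Those in Theorem 4(b) hold, for example, if $U$ takes finitely many values and the laws of $Z$ given these values are linearly independent.

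## 6 Conclusion

With light-tailed additive treatment noise, one complete proxy yields instruments that are valid under nonlinear confounding of any dimension. Under Assumptions 1–3, lattice-Gaussian noise is the only obstacle to identifying an additive dose-response curve. Under the conditions of Theorems 3 and 4, the same instruments identify heterogeneous effects and entire causal graphs. We have not studied estimation from finite samples. Nor do we know whether the roughness condition and the edge condition are necessary.

## Appendix A: Technical Proofs

We use the following observation several times. For fixed $a\in\mathbb R$, $s\in\mathbb C$ and $N\ge 0$, as functions of $x$,

$$\mathrm{span}\{(a+x)^ne^{s(a+x)}:n<N\}=\mathrm{span}\{x^ne^{sx}:n<N\}.\tag{4}$$

We also use the bound $|M(x+iy)|\le M(x)$ for real $x,y$.

### A.1 Noises with periodic zeros

**Lemma 2.** *Let $Q$ be a complex polynomial and $\lambda>0$. Suppose that $\mathrm{Re}[Q(x+in\lambda)-Q(x)]\le0$ for all $x\in\mathbb R$ and $n\in\mathbb Z$. Then $Q(s)=cs^2+bs+Q(0)$ with $c$ real and nonnegative. If $c=0$, then $b$ is real.*

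*Proof.* Suppose that $Q$ has degree $d\ge3$ and leading coefficient $\gamma$. Fix $z=x+iy$. Apply the hypothesis at the point $Rx$ with $n=\lfloor Ry/\lambda\rfloor$, divide by $R^d$, and let $R\to\infty$. This gives $\mathrm{Re}(\gamma z^d)\le\mathrm{Re}(\gamma x^d)$.

The equation $\gamma z^d=|\gamma|$ has $d\ge 3$ solutions on the unit circle, so one of them is not real. For that solution, $|\gamma|\le|\gamma||x|^d<|\gamma|$, a contradiction.

Hence $Q(s)=cs^2+bs+Q(0)$, and the hypothesis becomes

$$-2n\lambda x\,\mathrm{Im}\,c-n^2\lambda^2\,\mathrm{Re}\,c-n\lambda\,\mathrm{Im}\,b\le0 .$$

Varying $x$ gives $\mathrm{Im}\,c=0$. Varying $n$ gives the remaining claims. ∎

**Lemma 3.** *Let $\epsilon$ be light-tailed. If $M$ has no zeros, then $\epsilon$ is Gaussian or constant. If $\nu$ has period $\lambda$, then one of the following holds:*

*(i) $\epsilon$ is a lattice variable, and $|M(x+in\lambda)|=M(x)$ for all $x\in\mathbb R$ and $n\in\mathbb Z$;*

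*(ii) $\epsilon$ has a density that extends to an entire function $p$ with $|p(z)|\le Ce^{C(\mathrm{Im}\,z)^2}$.*

*Proof.* If $M$ has no zeros, then $M=e^Q$ for a real polynomial $Q$ by (F1), and Lemma 2 gives the first claim.

Now let $\nu$ have period $\lambda$. By (F1), $M(s+i\lambda)/M(s)=e^{q(s)}$ for a polynomial $q$. Choose a polynomial $Q$ with $Q(s+i\lambda)-Q(s)=q(s)$. Then

$$M(s+in\lambda)=M(s)\,e^{Q(s+in\lambda)-Q(s)},\qquad n\in\mathbb Z,$$

so Lemma 2 applies to $Q$.

If $c=0$, then $|M(x+in\lambda)|=M(x)$. In particular $|\varphi(\lambda)|=1$, so $\epsilon$ is a lattice variable.

If $c>0$, write $y=y_0+n\lambda$ with $0\le y_0<\lambda$ and take $s=iy_0$. This gives $|\varphi(y)|\le Ce^{-cy^2/2}$, and (ii) follows by Fourier inversion. ∎

**Lemma 4.** *Let $\epsilon$ and $\tilde\epsilon$ be light-tailed with the same periodic $\nu$, and suppose that $\epsilon$ is not lattice-Gaussian. Let $\epsilon\perp\!\!\!\perp(A,V)$ and $\tilde\epsilon\perp\!\!\!\perp(\tilde A,\tilde V)$, where $A,V,\tilde A,\tilde V$ are arbitrary real random variables. If $\Delta:\mathbb R\to\mathbb R$ is continuous and*

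$$\big(A+\epsilon,\ V+\Delta(A+\epsilon)\big)\overset{d}{=}\big(\tilde A+\tilde\epsilon,\ \tilde V\big),$$

*then $\Delta$ is a polynomial.*

*Proof.* Since $\epsilon$ is not a lattice variable, it is in case (ii) of Lemma 3. We claim that $\tilde\epsilon$ is too.

By (F1), $M=e^Q\tilde M$ for a real polynomial $Q$ with $Q(0)=0$. If $\tilde\epsilon$ were in case (i), the bound $|M(x+in\lambda)|\le M(x)$ would give the hypothesis of Lemma 2 for $Q$. Then $Q=cs^2+bs$ with $c\ge0$, and $\epsilon$ would be lattice-Gaussian. So both noises have entire densities $p$ and $\tilde p$ as in (ii).

For real $t$, define

$$P_t(z)=\mathbb E[e^{itV}p(z-A)],\qquad\tilde P_t(z)=\mathbb E[e^{it\tilde V}\tilde p(z-\tilde A)].$$

These functions are entire of order at most 2. The equality in distribution gives $\int h\,e^{it\Delta}P_t=\int h\,\tilde P_t$ for all bounded measurable $h$. By continuity, $e^{it\Delta}P_t=\tilde P_t$ on $\mathbb R$.

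Choose $t_0>0$ such that $\int P_t=\mathbb E[e^{itV}]\ne0$ for $0<t\le t_0$. For these $t$, the function $E_t=\tilde P_t/P_t$ is meromorphic and equals $e^{it\Delta}$ on $\mathbb R$ outside a discrete set. Therefore $E_{t_0}=(E_{t_0/n})^n$ for every $n\ge1$.

The order of a zero or pole of $E_{t_0}$ is thus divisible by every $n$, so $E_{t_0}$ has neither. By (F1), $E_{t_0}=e^q$ for a polynomial $q$. The continuous function $it_0\Delta-q$ maps $\mathbb R$ into $2\pi i\mathbb Z$, so it is constant. ∎

### A.2 Proof of Theorem 1

For a continuous function $u$ of polynomial growth, consider the equations

$$\mathbb E[u(a+\epsilon)\,\epsilon^ne^{s\epsilon}]=0\qquad\text{for all }a\in\mathbb R,\ s\in\mathbb C,\ n<\nu(s).\tag{5}$$

**Lemma 5.** *Let $\epsilon$ be light-tailed.*

*(i) If $u$ satisfies (5) and $\nu$ is not periodic, then $u$ is a polynomial.*

*(ii) If a polynomial $u$ satisfies (5) and $M$ has a zero, then $u$ is constant.*

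*(iii) Let $u$ be continuous with compact support, and let $s\in\mathbb C$. If $\mathbb E[u(a+\epsilon)e^{s\epsilon}]=0$ for all $a\in\mathbb R$, then $u=0$.*

*Proof.* (i) The function $\xi\mapsto M^{(n)}(s+i\xi)$ is smooth with bounded derivatives. Taking the Fourier transform of (5) in $a$ gives

$$M^{(n)}(s+i\xi)\,\hat u(\xi)=0$$

as tempered distributions. So every $\lambda\in\operatorname{supp}\hat u$ satisfies $M^{(n)}(s+i\lambda)=0$ for $n<\nu(s)$. That is, $\nu(s+i\lambda)\ge\nu(s)$ for all $s$.

Conjugation gives $\nu(s-i\lambda)\ge\nu(s)$ for all $s$ as well, so $\nu(s+i\lambda)=\nu(s)$. As $\nu$ is not periodic, $\lambda=0$. Hence $\hat u$ is supported at the origin and $u$ is a polynomial.

(ii) Take a zero $s$ and $n=\nu(s)-1$. By Taylor's formula, (5) reads

$$\sum_{k\ge1}\frac{M^{(n+k)}(s)}{k!}\,u^{(k)}(a)=0 .$$

The coefficient of $u'$ is nonzero. If $u'\neq 0$, the other terms have lower degree and cannot cancel it.

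(iii) Here $\hat u$ is continuous and $M(s+i\xi)\hat u(\xi)=0$. Since the zeros of $M$ are isolated, $\hat u=0$. ∎

*Proof of Theorem 1.* By Lemma 1, the two models have the same $\nu$ and the same set $\mathcal W$. Applying the lemma with $W=(V,Z)$ gives

$$\mathbb E[(Y-f(D))\,w(D)\mid Z]=0,\qquad w\in\mathcal W.$$

This is a statement about the observational distribution, and the same statement holds for $\tilde f$. So $f$, $\tilde f$ and their shifts by constants are possible outputs of Algorithm 1.

Let $g$ be any possible output, and put $\Delta=f-g$. Then $\mathbb E[\Delta(D)w(D)\mid Z]=0$ for $w\in\mathcal W$. By independence,

$$\mathbb E[\Delta(D)w(D)\mid A,Z]=\psi(A),\qquad\psi(a)=\mathbb E[\Delta(a+\epsilon)w(a+\epsilon)].$$

By Assumption 1 and the growth of $\Delta$, the function $\psi$ is continuous and $\psi(A)$ is square integrable. Completeness gives $\psi(A)=0$ almost surely. Since $A$ has full support, $\psi\equiv0$. By (4), $\Delta$ satisfies (5).

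As $\epsilon$ is not lattice-Gaussian, $M$ has a zero by Lemma 3. If $\nu$ is not periodic, parts (i) and (ii) of Lemma 5 show that $\Delta$ is constant. This proves both claims in that case.

If $\nu$ is periodic, take $g=\tilde f$. The pair $(D,Y-\tilde f(D))$ equals $(A+\epsilon,V+\Delta(A+\epsilon))$ in the first model and $(\tilde A+\tilde\epsilon,\tilde V)$ in the second. By Lemma 4, $\Delta$ is a polynomial. By Lemma 5(ii), it is constant. ∎

### A.3 Proof of Theorem 2

We may assume that $\epsilon=L+\sigma G$, with $L$, $G$ and $(A,V,Z)$ independent. Set

$$\tilde A=A+\sigma G,\qquad\tilde\epsilon=L,\qquad\tilde f=f+k,\qquad\tilde V=V-k(\tilde A+c).$$

Then $\tilde\epsilon\perp\!\!\!\perp(\tilde A,\tilde V,Z)$ and $D=\tilde A+\tilde\epsilon$. Periodicity gives $k(D)=k(\tilde A+c)$, so $Y=\tilde f(D)+\tilde V$. Assumptions 1 and 3 carry over directly, and so does Assumption 2 if $\sigma=0$.

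Let $\sigma>0$. Suppose that $\psi(\tilde A)$ is square integrable and $\mathbb E[\psi(\tilde A)\mid Z]=0$. Put $\psi_\sigma(a)=\mathbb E\psi(a+\sigma G)$. Then $\psi_\sigma(A)$ is square integrable and $\mathbb E[\psi_\sigma(A)\mid Z]=0$, so $\psi_\sigma(A)=0$ almost surely. Consequently,

$$\int\psi(x)\,e^{-x^2/(2\sigma^2)}\,e^{ax/\sigma^2}\,dx$$

converges absolutely and vanishes for a dense set of $a\in\mathbb R$. This Laplace transform therefore converges and vanishes everywhere, and $\psi=0$ almost everywhere. Since $\tilde A$ has a density, $Z$ is complete for $\tilde A$. ∎

### A.4 Proof of Theorem 3

**Lemma 6.** *Let $\epsilon$ be rough.*

*(i) If $u$ is bounded and measurable, and $\mathbb E[u(\epsilon)\epsilon^ne^{s\epsilon}]=0$ whenever $n<\nu(s)$, then $u(\epsilon)$ is almost surely constant.*

*(ii) If $F$ is as in (F3) and $F/M$ is entire, then $\epsilon$ is bounded.*

*Proof.* (i) Assume that $|u|\le1$. The hypothesis says that

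$$K(s)=\mathbb E[u(\epsilon)e^{s\epsilon}]/M(s)$$

is entire. Its numerator and denominator have order at most $(2+\delta)/(1+\delta)<2$, and by (F1) so does $K$. On the real axis, $|K|\le1$. On the imaginary axis,

$$\log|K(it)|\le\omega(t):=-\log|\varphi(t)|.$$

The function $\omega$ is continuous with values in $[0,\infty]$, and $\int\omega(t)(1+t^2)^{-1}dt<\infty$. For $x\ne0$, define its Poisson integral

$$H(x+iy)=\frac1\pi\int\frac{|x|\,\omega(t)}{x^2+(y-t)^2}\,dt\ \ge0 .$$

This function is harmonic off the imaginary axis and tends to $\omega(t)$ at $it$. Applying (F2) to $\log|K|-H$ in each quadrant gives $\log^+|K|\le H$ off the imaginary axis.

Next we bound the area integral of $|x|/(x^2+(y-t)^2)$ over the disc $|x+iy|\le R$. It is at most $2\pi R$ for every $t$, and at most $4\pi R^3/t^2$ for $|t|>2R$. By dominated convergence,

$$\iint_{|z|\le R}H\ \le\ CR^3\int\frac{\omega(t)}{R^2+t^2}\,dt=o(R^3).$$

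The sub-mean value inequality on the disc with centre $s$ and radius $|s|$ now gives $\log^+|K(s)|=o(|s|)$. By (F2), $K$ is a constant $c$. Uniqueness of Laplace transforms gives $u(\epsilon)=c$ almost surely.

(ii) The zeros $s_j$ of $M$ are zeros of $F$, counted with multiplicity, so they obey the bounds in (F3). For real $x$,

$$|1-x/s_j|^2\le\big(1+2|x|\,|\mathrm{Re}(1/s_j)|\big)\big(1+x^2/|s_j|^2\big).$$

Let $N(r)\le Cr$ count the zeros in $|s|\le r$. The product formula in (F1) gives

$$\log M(x)\le C|x|+\frac12\sum_j\log\Big(1+\frac{x^2}{|s_j|^2}\Big)=C|x|+\int_0^\infty\frac{N(r)\,x^2}{r(r^2+x^2)}\,dr=O(|x|).$$

Hence $\epsilon$ is bounded. ∎

*Proof of Theorem 3.* Take two models with the same observational distribution. By Lemma 1, $\nu=\tilde\nu$. Both $M$ and $\tilde M$ have order less than 2, so $M=e^{bs}\tilde M$ by (F1). Both noises have mean zero, so $b=0$.

For bounded $h$ we have $\mathbb E[e^{itD}h(Z)]=\varphi(t)\,\mathbb E[e^{itA}h(Z)]$. Since $\varphi$ has isolated zeros, this determines the law of $(A,Z)$. So $(A,\epsilon,Z)$ has the same law in both models.

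By (2), $\mathbb E[Y\mid A,Z,\epsilon]=\tau(D,A)+v(A,Z)$. For $w\in\mathcal W$, Lemma 1 removes the second term:

$$\mathbb E[Y\,w(D)\mid Z]=\mathbb E[\tau(D,A)\,w(D)\mid Z].$$

Thus $\Delta=\tau-\tilde\tau$ satisfies $\mathbb E[\Delta(D,A)w(D)\mid Z]=0$. The set $\mathcal W$ is countable. By completeness and (4), for $P_A$-almost every $a$,

$$\mathbb E[\Delta(a+\epsilon,a)\,\epsilon^ne^{s\epsilon}]=0\qquad\text{whenever }n<\nu(s).$$

By Lemma 6(i), $\Delta(a+\epsilon,a)$ is almost surely equal to a constant $c(a)$. This identifies the stated differences.

If $\epsilon$ has a positive density, Fubini's theorem shows that $\Delta(d,A)=c(A)$ almost surely for almost every $d$. The last claim then follows from

$$\mathbb E[Y(d)]=\mathbb E[Y]+\mathbb E[\tau(d,A)-\tau(D,A)].\qquad ∎$$

### A.5 Proof of Theorem 4

Write $R_j=X_j-f_j(X_{\mathit{Pa}(j)})=A_j+\epsilon_j$, and define $\tilde R_j$ in the same way. Both are functions of the observed vector $X$. If a set $I$ contains the parents of all its members, then $X_I\mapsto R_I$ is a homeomorphism of $\mathbb R^I$.

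**Lemma 7.** *Let a model (3) satisfy Assumption 4. Let $j\neq k$, let $I$ contain neither $j$ nor $k$, and let $T:\mathbb R\times\mathbb R^I\to\mathbb R$ be continuous. Suppose that, for some $s\in\mathbb C$ and all $n<N$,*

$$\mathbb E\big[R_j^ne^{sR_j}\ \big|\ R_I,\ R_k+T(R_j,R_I),\ Z\big]=0 .$$

*Then, for all $n<N$, $a\in\operatorname{supp}A_j$, $r\in\mathbb R^I$ and bounded measurable $h$,*

$$\mathbb E\big[h(T(a+\epsilon_j,r))\,\epsilon_j^ne^{s\epsilon_j}\big]=0.\tag{6}$$

*Proof.* For bounded $g$ and real $t$, the variable

$$R_j^ne^{sR_j}\,g(R_I)\,e^{it(R_k+T(R_j,R_I))}$$

is square integrable and has conditional mean zero given $Z$. Its conditional mean given $(\mathbf A,Z)$ is

$$\mathbb E[e^{it\epsilon_k}]\ e^{itA_k}\ \mathbb E[g(R_I)\,\Psi_t(A_j,R_I)\mid\mathbf A],$$

where

$$\Psi_t(a,r)=\mathbb E\big[(a+\epsilon_j)^ne^{s(a+\epsilon_j)}e^{itT(a+\epsilon_j,r)}\big].$$

This conditional mean is a function of $\mathbf A$, so it vanishes by completeness. Let $g$ range over the indicators of rational boxes. We obtain $\Psi_t(A_j,R_I)=0$ almost surely whenever $\mathbb E[e^{it\epsilon_k}]\ne0$, which holds for a dense set of $t$.

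The function $\Psi_t(a,r)$ is jointly continuous. The support of $(A_j,R_I)$ is $\operatorname{supp}A_j\times\mathbb R^I$, because $\epsilon_I$ has full support and is independent of $\mathbf A$. So $\Psi_t$ vanishes on this set for every $t$. By uniqueness of Fourier transforms, we may replace $e^{itT}$ by $h(T)$. Then (4) gives (6). ∎

We also need the following observation.

> **(∗)** Let $T:\mathbb R\to\mathbb R$ be continuous and nonconstant, with limits in $[-\infty,\infty]$ at both ends. Then there is a bounded continuous $h\ge0$ such that $h\circ T$ is nonzero and has compact support.

Indeed, the range of $T$ is an interval, so it contains a value different from both limits. Take for $h$ a narrow bump at that value.

**Step 1: the two graphs have a common causal order.** Let $j$ have no children in $\tilde{\mathcal G}$, and let $\tilde\nu_j$ be the order of vanishing of the moment generating function of $\tilde\epsilon_j$. In the second model, $\tilde\epsilon_j$ is independent of $(\tilde A_j,X_{-j},Z)$. By Lemma 1,

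$$\mathbb E[\tilde R_j^ne^{s\tilde R_j}\mid X_{-j},Z]=0,\qquad n<\tilde\nu_j(s).$$

The difference $R_j-\tilde R_j$ is a function of $X_{-j}$. By (4), the same identities therefore hold with $R_j$ in place of $\tilde R_j$.

Suppose that $j$ has a child in $\mathcal G$. Fix a causal order of $\mathcal G$, and let $k$ be the earliest child of $j$. Let $I$ consist of the vertices before $k$ other than $j$. No member of $I$ is a child of $j$. So $I$ contains the parents of its members and the parents of $j$, and $\mathit{Pa}(k)\subseteq I\cup\{j\}$.

Let $x_I(r)$ be the value of $X_I$ when $R_I=r$. Then $X_k=R_k+T(R_j,R_I)$, where

$$T(\rho,r)=f_k\big(f_j(x_I(r))+\rho,\ x_I(r)\big).$$

Since $R_I$ and $X_k$ are functions of $X_{-j}$, Lemma 7 applies for every $s$ with $N=\tilde\nu_j(s)$. By the edge condition and (∗), we can choose $r$ and $h$ so that $u=h(T(\cdot,r))$ is continuous, nonnegative, nonzero and compactly supported.

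- In case (a), $\tilde\nu_j(s)\ge1$ for some $s$ by Lemma 3, and (6) holds for every real $a$. Lemma 5(iii) gives $u=0$, a contradiction.
- In case (b), fix $a\in\operatorname{supp}A_j$ and put $F(s)=\mathbb E[u(a+\epsilon_j)e^{s\epsilon_j}]$. Since $\epsilon_j$ has full support, $F$ is as in (F3). By (6), $F(s)/\mathbb E[e^{s\tilde\epsilon_j}]$ is entire. Lemma 6(ii) shows that $\tilde\epsilon_j$ is bounded, which contradicts Assumption 4.

So $j$ has no children in either graph. Deleting $X_j$ leaves two models that satisfy the same hypotheses. By induction, the graphs have a common causal order, which we label $1,\dots,p$.

**Step 2: the mechanisms agree.** We have $f_1=\tilde f_1=0$. Suppose that $f_i=\tilde f_i$ for $i<k$, so that $R_i=\tilde R_i$ for $i<k$. Express $f_k-\tilde f_k$ as a continuous function $\Delta$ of $(R_1,\dots,R_{k-1})$.

Fix $j<k$ and put $I=\{1,\dots,k-1\}\setminus\{j\}$. Then $\tilde R_k=R_k+\Delta(R_j,R_I)$. Lemma 1, applied to $(R_j,Z)$, shows that $\epsilon_j$ and $\tilde\epsilon_j$ have the same function $\nu_j$. In the second model, $\tilde\epsilon_j$ is independent of $(\tilde A_j,\tilde R_I,\tilde R_k,Z)$. So Lemma 7 applies with $T=\Delta$ and $N=\nu_j(s)$. We show that $\Delta(\cdot,r)$ is constant for every $r$.

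- In case (b), take $h=\arctan$ in (6). The claim follows from Lemma 6(i), continuity, and the full support of $\epsilon_j$.
- In case (a) with $\nu_j$ not periodic, take $h=\arctan$ and use parts (i) and (ii) of Lemma 5.
- In case (a) with $\nu_j$ periodic, condition on $R_I=r$. For almost every $r$, the conditional law of $(R_j,\tilde R_k)$ has the two representations required in Lemma 4, with $V=R_k$ and $\tilde V=\tilde R_k$. So $\Delta(\cdot,r)$ is a polynomial. It must be constant, since otherwise (∗) and (6) would contradict Lemma 5(iii) at a zero supplied by Lemma 3. As $R_I$ has full support, continuity extends this to all $r$.

Thus $\Delta$ is constant in each coordinate, and hence constant. The normalization $f_k(0)=\tilde f_k(0)=0$ gives $f_k=\tilde f_k$.

**Step 3: conclusion.** By Assumption 4, $j\to k$ is an edge exactly when $f_k$ depends on $x_j$. So $\mathcal G=\tilde{\mathcal G}$. The vector $(R_1,\dots,R_p)$ has the same law in both models, and this law together with the functions $f_j$ determines the law of $X$ under every intervention. ∎
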